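# Stochastic CoSaMP Revisited: A Short Proof of Strong Support Retention

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Pal and Mengshoel on Stochastic CoSaMP says that, under the Restricted Isometry Property (RIP), a selected true component survives pruning if it is strong relative to a set Ψ of other true components. We give a short retention proof that applies the definition of RIP to two vectors and uses no auxiliary lemma. The original statement needs a correction: with Ψ restricted to the *selected* true components, as in its accompanying notation, it is false. We show that it holds for all matrices and signals exactly when Ψ contains the unselected true components, and we prove it in all these cases with the original constants. The same proof covers the restricted Ψ whenever the selected atoms carry at least one sixth of the signal energy.

## 1 Introduction

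**Sparse Signal Recovery.** A vector $\mathbf x\in\mathbb R^N$ is $K$-sparse if it has at most $K$ nonzero entries. To recover it from $\mathbf y=\Phi\mathbf x$, pursuit algorithms search for the columns, or atoms, of $\Phi$ that contribute to $\mathbf y$. Their analysis usually rests on the following notion of Candès and Tao [3].

**Definition 1 (RIP).** *The constant $\delta_s$ of a real matrix $\Phi$ is the least $\delta\ge0$ such that every $s$-sparse $\mathbf z$ satisfies*
$$(1-\delta)\|\mathbf z\|^2\le\|\Phi\mathbf z\|^2\le(1+\delta)\|\mathbf z\|^2 .$$

All norms are Euclidean. Clearly $\delta_s$ is nondecreasing in $s$.

**Stochastic CoSaMP (StoCoSaMP).** CoSaMP [6] repeatedly enlarges its support greedily, fits the measurements by least squares, and prunes the fit to $K$ entries. StoCoSaMP, due to Pal and Mengshoel [7], replaces the greedy enlargement by a random one with probability $P_R$. Their main result [7, Theorem 1] asserts that strong true components survive pruning even when $P_R=1$.

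**Related Work.** The argument outlined in [7] uses a two-sided estimate for a row of an inverse Gram matrix with normalized columns. Its details are deferred to a full version, which we have not seen.

The closest complete result we know is Lemma 5 of Song, Xia and Liu [8], which follows Foucart's analysis of least squares steps (see [4]). Its noiseless case implies our Theorem 1, with the same constant and a RIP order that is larger only for bookkeeping reasons. Thus neither our threshold nor the estimate (3) below is new. That route passes through the operator-norm form of RIP, an inequality for $\langle\mathbf u,(I-\Phi^T\Phi)\mathbf v\rangle$, and successive bounds on the error inside the selected set, the total error, and the pruned energy.

We also borrow two ideas. Applying RIP to a sum and a difference is the standard polarization argument [2, 3], which Mo [5] used with tuned weights to analyze Orthogonal Matching Pursuit. Comparing one true coordinate with one false coordinate, at the cost of a factor $\sqrt2$, appears in Bouchot, Foucart and Hitczenko [1].

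**Contribution.**

- We replace the chain of estimates above by one comparison of two vectors whose images under $\Phi$ have equal length. No inverse Gram matrix, operator norm, RIP inner-product inequality or column normalization is needed (Section 2).
- We determine exactly which sets Ψ make [7, Theorem 1] valid. In particular, an explicit example refutes its literal reading (Section 3).

## 2 Support Retention for Sparse Signal Recovery

### 2.1 One Iteration of StoCoSaMP

Let $\mathbf x$ be $K$-sparse and $\mathbf y=\Phi\mathbf x$. An iteration merges $2K$ chosen atoms with the previous support to form a set $T$. We use only that $|T|\ge2K$, so the analysis applies to every $P_R$, including $P_R=1$. For an index set $S$, the vector $\mathbf z_S$ agrees with $\mathbf z$ on $S$ and vanishes elsewhere.

**Definition 2 (Least Squares Estimate).** *The estimate $\mathbf b$ equals $\Phi_T^\dagger\mathbf y$ on $T$ and vanishes elsewhere. Thus $\mathbf y-\Phi\mathbf b$ is orthogonal to the atoms indexed by $T$.*

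**Definition 3 (True and Pruned Supports).** *The true support is $\lambda^*=\operatorname{supp}(\mathbf x)$. The pruned support $\lambda$ is the support left after keeping $K$ entries of $\mathbf b$ of largest magnitude, with ties broken arbitrarily.*

**Definition 4 (β-Strong Component [7]).** *Let $\Omega\in\lambda^*$ and $\Psi\subseteq\lambda^*\setminus\{\Omega\}$. The component $x_\Omega$ is β-strong w.r.t. Ψ if $|x_\Omega|\ge\beta\|\mathbf x_\Psi\|$.*

**Notation:** The selected true indices, the selected false indices and the missed true indices are, respectively,
$$F=T\cap\lambda^*,\qquad Z=T\setminus\lambda^*,\qquad D=\lambda^*\setminus T .$$
Note that $|F|\le K\le|Z|$ and $|T\cup D|\le|Z|+K$.

In this notation, [7, Theorem 1] is the assertion

> **(R)** If $\delta_{|Z|+K}\le0.03$, $\Omega\in F$, and $x_\Omega$ is $0.1$-strong w.r.t. Ψ, then $\Omega\in\lambda$.

Its further hypotheses $\delta_{|Z|},\delta_K\le\delta_{|Z|+K}$ hold automatically. Definition 9 of [7] allows any $\Psi\subseteq\lambda^*\setminus\{\Omega\}$, while the notation paragraph after it sets $\Psi=F\setminus\{\Omega\}$. We settle (R) for every choice.

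### 2.2 Analysis of the Iteration

**Theorem 1 (Retention of Strong Components).** *Suppose $\delta_{|Z|+K}\le\delta$ with $0<\delta<1$. If $\Omega\in F$ and*
$$|x_\Omega|>\frac{\sqrt2\,\delta}{\sqrt{1-\delta^2}}\,\|\mathbf x_D\|,\tag{1}$$
*then $\Omega\in\lambda$.*

*Proof.* Put $\mathbf h=\mathbf x-\mathbf b$ and $\mathbf e=\mathbf h_T$, so that $\mathbf h=\mathbf e+\mathbf x_D$. The residual $\Phi\mathbf h$ is orthogonal to $\Phi\mathbf e$, so the two vectors $\mathbf e\pm\delta\mathbf h$ have images of equal length. Both are supported on $T\cup D$, so Definition 1 gives
$$(1-\delta)\|\mathbf e+\delta\mathbf h\|^2\le\|\Phi(\mathbf e+\delta\mathbf h)\|^2=\|\Phi(\mathbf e-\delta\mathbf h)\|^2\le(1+\delta)\|\mathbf e-\delta\mathbf h\|^2.\tag{2}$$
Substitute $\|\mathbf e\pm\delta\mathbf h\|^2=(1\pm\delta)^2\|\mathbf e\|^2+\delta^2\|\mathbf x_D\|^2$, collect terms and divide by $2\delta$ to get
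$$(1-\delta^2)\|\mathbf e\|^2\le\delta^2\|\mathbf x_D\|^2.\tag{3}$$
For each $j\in Z$ we have $b_j=-e_j$. Hence, by (1) and (3),
$$|b_\Omega|-|b_j|\ \ge\ |x_\Omega|-|e_\Omega|-|e_j|\ \ge\ |x_\Omega|-\sqrt2\,\|\mathbf e\|\ >\ 0 .$$
As $Z\ne\emptyset$, the entry $b_\Omega$ is nonzero and strictly exceeds in magnitude every entry of $\mathbf b$ outside $F$. Since $|F|\le K$, pruning keeps it. ∎

**Corollary 1 (The Original Constants).** *Assertion (R) holds in each of the following cases:*

*(a) $\Psi\supseteq D$. This includes $\Psi=\lambda^*\setminus\{\Omega\}$, the set of all other true components.*

*(b) $\Psi=F\setminus\{\Omega\}$ and $\|\mathbf x_F\|^2\ge\|\mathbf x\|^2/6$.*

*Proof.* For $\delta=0.03$ we have $(1-\delta^2)/(2\delta^2)>555$. Since $x_\Omega\neq0$, condition (1) holds whenever $\|\mathbf x_D\|^2\le555\,x_\Omega^2$. In case (a), $\|\mathbf x_D\|^2\le\|\mathbf x_\Psi\|^2\le100\,x_\Omega^2$. In case (b), $\|\mathbf x_D\|^2\le5\|\mathbf x_F\|^2=5(x_\Omega^2+\|\mathbf x_\Psi\|^2)\le505\,x_\Omega^2$. ∎

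Case (a) has room to spare. By (1), one may either lower β from $0.1$ to $0.043$ or raise the RIP bound from $0.03$ to $0.07$.

## 3 Counterexamples

**Goal.** We show that Corollary 1(a) covers every Ψ for which (R) holds without further assumptions. For any other Ψ, no choice of positive constants repairs the statement. The proofs in Section 2 do not depend on this section.

**Method.** We tilt one missed atom slightly toward the selected false atoms. Fix $d\in D$ and $0<\delta<1$. Let $\mathbf u$ be the $d$-th coordinate vector, and let $\mathbf v$ equal $|Z|^{-1/2}$ on $Z$ and zero elsewhere. Let $\Phi$ be the $N\times N$ identity matrix with column $d$ replaced by $\delta\mathbf v+\sqrt{1-\delta^2}\,\mathbf u$.

Since $\mathbf u$ and $\mathbf v$ are orthonormal, all columns have unit length, and every $\mathbf z$ satisfies
$$\bigl|\,\|\Phi\mathbf z\|^2-\|\mathbf z\|^2\bigr|=2\delta\,|z_d\langle\mathbf v,\mathbf z\rangle|\le\delta\bigl(z_d^2+\langle\mathbf v,\mathbf z\rangle^2\bigr)\le\delta\|\mathbf z\|^2 .$$
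So all RIP constants of $\Phi$ are at most δ. The atoms in $T$ are coordinate vectors, and therefore
$$\mathbf b=\mathbf y_T=\mathbf x_F+\delta x_d\,\mathbf v.\tag{4}$$

**Results.** A large missed component can now displace every selected true component.

**Theorem 2 (Necessity of the Missed Components).** *Fix index sets with $|\lambda^*|\le K$ and $|T|\ge2K$, an index $\Omega\in F$, and a set $\Psi\subseteq\lambda^*\setminus\{\Omega\}$ that does not contain $D$. For every $\beta>0$ and $0<\delta<1$, there are a matrix with unit columns and $\delta_{|Z|+K}\le\delta$, and a signal with support $\lambda^*$, such that $x_\Omega$ is β-strong w.r.t. Ψ but $\lambda\cap\lambda^*=\emptyset$.*

*Proof.* Use the matrix above with $d\in D\setminus\Psi$. Set $x_\Omega=1$ and $x_d=2\sqrt{|Z|}/\delta$, and give every other true component the value $1/(1+\beta K)$. Then $\beta\|\mathbf x_\Psi\|\le1$, so $x_\Omega$ is β-strong. By (4), the entries of $\mathbf b$ equal $2$ on $Z$ and lie in $[0,1]$ elsewhere. Since $|Z|\ge K$, we get $\lambda\subseteq Z$. ∎

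For a numerical instance, take $K=3$, $N=7$, $\delta=0.03$, $d=7$ and $T=\{1,\dots,6\}$, which is a possible first draw of StoCoSaMP. By (4),
$$\mathbf x=(1,1,0,0,0,0,200)\quad\text{gives}\quad\mathbf b=(1,1,3,3,3,3,0).$$
The component $x_1$ is $1$-strong w.r.t. $F\setminus\{1\}=\{2\}$, yet it is pruned. So (R) is false for $\Psi=F\setminus\{\Omega\}$, and Corollary 1(b) does require an additional hypothesis.

The failure persists for matrices with fewer rows than columns. Append to $\Phi$ the diagonal block $[\,I_n\ \ n^{-1/2}\mathbf 1\,]$, where $\mathbf 1$ is the all-ones vector, and extend $\mathbf x$ by zeros. This block changes the squared norm of an $s$-sparse vector $(\mathbf w,t)$ by $2t\langle\mathbf 1,\mathbf w\rangle/\sqrt n$, which is at most $\sqrt{s/n}\,(\|\mathbf w\|^2+t^2)$ in magnitude. For $n\ge(|Z|+K)/\delta^2$, the bound $\delta_{|Z|+K}\le\delta$ still holds, and $\mathbf b$ is only extended by zeros.

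## 4 Conclusion

Retention of strong components follows from the single comparison (2) and a comparison of two coordinates. Strength must be measured against the true components that the iteration missed. The theorem of Pal and Mengshoel holds, with better constants, for every Ψ that contains those components, and it fails in general for every other Ψ.
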